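\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{prob}[defi]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ml}{\underline{m}}
\newcommand{\mh}{\overline{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Strategic default for recursive preferences]{Strategic default in robust consumption, investment and reinsurance for recursive preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an ambiguity-averse insurer with Epstein-Zin preferences honours a terminal liability $G$ when solvency is not imposed as a constraint. The risk aversion is $\gamma>1$, so default has bequest utility $-\infty$. We prove that if the elasticity of intertemporal substitution (EIS) exceeds one, the insurer nevertheless defaults with positive probability, however large its capital. We obtain the unique optimal strategy of this non-concave problem from a Burgers-type equation, and we determine its behaviour near maturity in closed form. Let $\Phi$ be the ambiguity aversion. The default probability at wealth $x$ tends to $\min\{1,(\gamma+\Phi)(1-x/G)^+\}$. Below the funding ratio $1-1/(\gamma+\Phi)$ the insurer pays out all its assets. Between this ratio and full funding it gambles: its exposure is inversely proportional both to the time to maturity and to the total Sharpe ratio.
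\end{abstract}

\section{Introduction}

An insurer which owes a fixed sum at a future date decides how much to distribute, how much to invest and how much underwriting risk to keep. These decisions also determine whether the sum will be paid. Utility-based models often settle this point in advance, by excluding every strategy that ends in insolvency. For time-additive power utility with risk aversion $\gamma>1$ the exclusion is harmless, since an owner who may be left with nothing has expected utility $-\infty$.

The recursive preferences of \cite{EZ,DE} separate $\gamma$ from the EIS $\psi$, and the case $\gamma,\psi>1$ is the one most used in applications; see \cite{Xing}. Dadzie, Kuissi-Kamdem and Ndengo \cite{DKN} study this case for an insurer with proportional reinsurance, the ambiguity aversion of \cite{Mae} and a terminal liability $G$. Their admissible strategies must end with wealth above the liability, as must those of the asset-liability model in \cite{KK}. Guo, Li and Zhou \cite{GLZ} add a stochastic drift, without a liability. To our knowledge, it has not been asked whether such an insurer \emph{would pay if it were free not to}.

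Limited liability and other option-like payoffs are well understood for utility of terminal wealth; see \cite{Car}, \cite{CHN} for insurance contracts, and \cite{BCMZ} under smooth ambiguity. There one replaces the terminal utility by its concave envelope. That step achieves nothing here, because $x\mapsto((x-G)^+)^{1-\gamma}/(1-\gamma)$ is already concave as a map into $[-\infty,0)$. The relevant mechanism comes from backward stochastic differential equations (BSDEs): a superlinear generator can bring an infinite terminal value back to a finite one \cite{Pop}. Such equations describe optimal liquidation with a \emph{prescribed} set of scenarios in which the position must be closed \cite{AJK,KP}. In our problem the singular set is the default event, and the insurer chooses it.

In the present paper we solve the model of \cite{DKN} under limited liability, for all $\gamma,\psi>1$ and every positive initial wealth. Theorem~\ref{T1} gives the unique optimal strategy. It shows that the default probability always lies strictly between zero and one, and finds its logarithmic asymptotics for large wealth. Theorem~\ref{T2} gives explicit limits for the strategy near maturity. They exhibit both looting and gambling for resurrection, two responses to distress contrasted by Akerlof and Romer \cite{AR}, and they locate the boundary between them. In the gambling region positions grow like $(T-t)^{-1}$. By comparison, the digital payoffs produced by concavification have hedges of order $(T-t)^{-1/2}$.

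We use two known ideas. Homothetic ambiguity aversion adds to risk aversion \cite{Mae,Ski}, and recursive utility has a variational representation over discount factors \cite{Geo,DUW,MX}. We prove the version of these facts that is needed when the bequest may vanish. It turns the insurer's problem into a liquidation problem with a random \emph{fixed fee} for failing to close the position. The main analytic step is a two-sided estimate for the viscous shock that this fee creates.

Section~\ref{S2} presents the model and the optimisation problem. Section~\ref{S3} contains the main results, Section~\ref{S4} evaluates them numerically, and Section~\ref{S5} concludes. The proofs are in the appendices.

\section{Model and problem formulation}\label{S2}

\subsection{Probability setting and the insurer's wealth}
Let $B=(W,W^{re})$ be a two-dimensional Brownian motion on $(\Omega,\mathcal F,\Pp)$, with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. The market is that of \cite{DKN}. The interest rate is $r$, and the stock has excess return $\mu$ and volatility $\sigma>0$. Claims follow the diffusion approximation with mean rate $\kappa\zeta>0$ and variance rate $\kappa\beta>0$. They are driven by $\rho^SW+\rho^{re}W^{re}$, where $(\rho^S)^2+(\rho^{re})^2=1$ and $\rho^{re}\neq0$. The reinsurer's safety loading is $\nu^{re}>0$.

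The insurer chooses a consumption (dividend) rate $c$, an amount $\pi^S$ held in the stock and a retention $\pi^{re}$. Its wealth, net of the present value of the cost of full reinsurance, satisfies
\begin{equation}\label{wealth}
\dd X_t=(rX_t+\pi_t^\intercal\eta-c_t)\dd t+\pi_t^\intercal\dd B_t,\qquad X_0=x>0,
\end{equation}
where
\[
\Sigma:=\begin{pmatrix}\sigma&0\\ \sqrt{\kappa\beta}\rho^S&\sqrt{\kappa\beta}\rho^{re}\end{pmatrix},\qquad
\eta:=\Sigma^{-1}\begin{pmatrix}\mu\\ \nu^{re}\kappa\zeta\end{pmatrix}\ne0,\qquad
\pi^\intercal:=(\pi^S,\pi^{re})\Sigma .
\]
A constant liability $G>0$ falls due at $T$. We write $G_t:=Ge^{-r(T-t)}$.

\begin{defi}
A progressively measurable pair $(c,\pi)$ is admissible if $c\ge0$, $\int_0^T(c_t+\|\pi_t\|^2)\dd t<\infty$ and $X\ge0$ almost surely. Its bequest is $c_T:=(X_T-G)^+$, and it defaults on the event $\{X_T<G\}$. It is solvent if $X_T>G$ almost surely.
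\end{defi}

Let $H_t:=\exp(-rt-\eta^\intercal B_t-\frac12\|\eta\|^2t)$, and let $\Q$ have density $e^{rT}H_T$. Admissible strategies satisfy
\begin{equation}\label{budget}
\E\Big[\int_0^TH_sc_s\dd s+H_TX_T\Big]\le x .
\end{equation}
Conversely, a non-negative pair $(c,X_T)$ with equality in \eqref{budget} is financed by a unique admissible $\pi$, and then $H_tX_t=\E_t[\int_t^TH_sc_s\dd s+H_TX_T]$; see \cite[Sect.~3.3]{KS}.

\subsection{The problem of an ambiguity-averse insurer with limited liability}
Fix $\delta>0$, $\gamma>1$, $\psi>1$ and $\Phi\ge0$. The aggregator and the bequest utility are
\[
f(t,c,v):=\delta e^{-\delta t}\frac{c^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)v\big)^{1-1/\theta},\qquad
h(c):=e^{-\delta\theta T}\frac{c^{1-\gamma}}{1-\gamma},\qquad \theta:=\frac{1-\gamma}{1-1/\psi}<0 .
\]
Let $\Xi$ be the set of progressively measurable $\R^2$-valued distortions $\xi$ for which $\int_0^T\|\xi_s\|^2\dd s$ is bounded. Let $\E^\xi$ denote expectation under the Girsanov measure that makes $B^\xi:=B+\int_0^\cdot\xi_s\dd s$ a Brownian motion. If $\Phi=0$, we take $\Xi=\{0\}$ and omit the penalty below.

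Since $h(0)=-\infty$, we first leave the owner an extra amount $\eps>0$ and consider
\begin{equation}\label{utility}
V_t^{\xi,\eps}=\E^\xi_t\Big[h(c_T+\eps)+\int_t^T\Big(f(s,c_s,V_s^{\xi,\eps})+\frac{1-\gamma}{2\Phi}\|\xi_s\|^2V_s^{\xi,\eps}\Big)\dd s\Big].
\end{equation}
The utility of the ambiguity-averse insurer (AAI) is
\[
\mathcal U(c,\pi):=\inf_{\xi\in\Xi}\ \lim_{\eps\downarrow0}V_0^{\xi,\eps}.
\]
If $\E^\xi[c_T^{1-\gamma}]<\infty$, monotone convergence shows that the limit solves \eqref{utility} with $\eps=0$, which is the recursion of \cite{DKN}. Monotone limits are the standard way to extend such equations; see \cite{Pop,KP,HHJ}.

Put
\[
R:=\gamma+\Phi,\qquad \vartheta:=\frac{R-1}{1-1/\psi}.
\]
Let $\mathcal L_t$ be the set of adapted, absolutely continuous, non-increasing processes $\ell\ge0$ on $[t,T]$ with $\ell_t=1$. With the conventions $0^{1-R}=\infty$ and $0\cdot\infty=0$, define for $\ell\in\mathcal L_0$
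\[
J(c,\ell):=\E\Big[\int_0^T(\delta e^{-\delta s})^{-\vartheta}c_s^{1-R}|\dot\ell_s|^{1+\vartheta}\dd s+e^{\delta\vartheta T}c_T^{1-R}\ell_T^{1+\vartheta}\Big].
\]

\begin{prop}\label{Prep}
Let $(c,\pi)$ be admissible. Then \eqref{utility} has a unique bounded negative solution, which is non-decreasing in $\eps$. Moreover,
\begin{equation}\label{rep}
\mathcal U(c,\pi)=\frac1{1-\gamma}\Big(\min_{\ell\in\mathcal L_0}J(c,\ell)\Big)^{\frac{\gamma-1}{R-1}} .
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{AA}.\end{proof}

\begin{prob}\label{Pb}
Find an admissible strategy that attains $\mathcal V(x):=\sup_{(c,\pi)}\mathcal U(c,\pi)$.
\end{prob}
For $x>G_0$, we denote by $\mathcal V^{sol}(x)$ the supremum over solvent strategies.

\section{Solution to the AAI's problem with limited liability}\label{S3}

We introduce the constants
\[
a:=1-\frac1R,\quad q:=1+\frac a{\psi-1},\quad p:=1+\frac{\psi-1}a,\quad \varsigma:=\frac{\|\eta\|}R,\quad
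\lambda:=\delta\psi-(\psi-1)\Big(r+\frac{\|\eta\|^2}{2R}\Big),
\]
so that $1/p+1/q=1$. We also set
\[
b(t):=\delta^\psi e^{-\lambda t},\quad A(t):=\int_t^Tb(s)\dd s,\quad K:=e^{-\lambda T},\quad \ml:=(A+K)^{1-q},\quad \mh:=A^{1-q}.
\]
Let $\widetilde\Pp$ have density process $N_t:=\exp(-a\eta^\intercal B_t-\frac12a^2\|\eta\|^2t)$. Then $\widetilde B_t:=B_t+a\eta t$ is a $\widetilde\Pp$-Brownian motion.

Attaching a multiplier to \eqref{budget} and optimising over $c$ in \eqref{rep} leads to the minimisation over $\mathcal L_t$ of
\begin{equation}\label{fee}
I_{t,z}(\ell):=\Et\Big[\int_t^Tb(s)^{1-q}|\dot\ell_s|^q\dd s+K^{1-q}\ell_T^q+F_T\one_{\{\ell_T>0\}}\Big],
\end{equation}
where
\[
F_s:=\exp\Big(z-\frac1R\eta^\intercal(\widetilde B_s-\widetilde B_t)-\frac{\varsigma^2}2(s-t)\Big).
\]
The fee $F_T$ represents the liability, and $\{\ell_T=0\}$ represents default. The dynamic programming equation of \eqref{fee} is
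\begin{equation}\label{HJB}
u_t+\frac{\varsigma^2}2(u_{zz}-u_z)=(q-1)b\,m^p,\qquad m:=u-u_z,\qquad \lim_{t\uparrow T}u(t,z)=K^{1-q}+e^z,
\end{equation}
where the limit is locally uniform in $z$. Applying $1-\partial_z$ gives a Burgers equation with absorption,
\begin{equation}\label{Burgers}
m_t+\frac{\varsigma^2}2(m_{zz}-m_z)+qb\,m^{p-1}m_z=(q-1)b\,m^p .
\end{equation}
One solution of \eqref{HJB} is $\ml(t)+e^z$, and it describes the solvent insurer. Limited liability selects a second solution with the same terminal values.

\begin{prop}\label{Ppde}
There is exactly one solution $u\in C^{1,2}([0,T)\times\R)$ of \eqref{HJB} such that
\begin{equation}\label{class}
\ml\le u\le\min\{\mh,\ \ml+e^z\},\qquad \ml\le m\le\mh .
\end{equation}
It is smooth, and all its derivatives are bounded on $[0,T']\times\R$ for each $T'<T$. Moreover, $m_z>0$ and $0<e^{-z}u_z<1$.
\end{prop}
\begin{proof}See Appendix~\ref{AB}.\end{proof}

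The candidate funding ratio is $\chi:=e^{-z}(am+u_z)$. It satisfies
\begin{equation}\label{chi}
\chi=e^{-z}\Big(u-\frac mR\Big),\qquad \chi_z=-e^{-z}\Big(am+\frac{m_z}R\Big)<0 .
\end{equation}
By \eqref{class}, $\chi(t,\cdot)$ maps $\R$ onto $(0,\infty)$. Let $z(t,x)$ be the solution of $G_t\chi(t,z)=x$. Evaluating at $z=z(t,x)$, we define
\begin{equation}\label{feedback}
\widehat c(t,x):=aG_tb(t)e^{-z}m^p,\qquad \widehat\pi(t,x):=G_te^{-z}\Big(am+\frac{m_z}R\Big)\frac\eta R .
\end{equation}
Finally, consider the state process and the discount factor
\begin{equation}\label{state}
\begin{aligned}
\dd\widehat z_s&=\Big(qb(s)m(s,\widehat z_s)^{p-1}-\big(R-\tfrac12\big)\varsigma^2\Big)\dd s-\frac1R\eta^\intercal\dd B_s,\qquad \widehat z_t=z,\\
\widehat\ell_s&:=\exp\Big(-\int_t^sb(s')m(s',\widehat z_{s'})^{p-1}\dd s'\Big).
\end{aligned}
\end{equation}
For the starting point $z=z(t,x)$, set $D(t,x):=\Pp(\widehat\ell_T=0)$. We can now state the first main result.

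\begin{thm}\label{T1}
Let $x>0$, and start \eqref{state} at time $0$ from $z_0:=z(0,x)$.
\begin{itemize}
\item[$(i)$] Problem~\ref{Pb} has a unique optimal strategy. For $t<T$ its wealth is $\widehat X_t=G_t\chi(t,\widehat z_t)$, and its controls are $\widehat c(t,\widehat X_t)$ and $\widehat\pi(t,\widehat X_t)$. The value is
\[
\mathcal V(x)=\frac1{1-\gamma}\Big(aG_0e^{-z_0}m(0,z_0)^{-\frac1{R-1}}\Big)^{1-\gamma}.
\]
\item[$(ii)$] Almost surely, either $\widehat X_T=0$ or $\widehat X_T>G$. The conditional probability of default at time $t<T$ is $D(t,\widehat X_t)$. The function $D(t,\cdot)$ is strictly decreasing with values in $(0,1)$, and
\begin{equation}\label{tail}
\lim_{x\to\infty}\frac{\log D(0,x)}{(\log x)^2}=-\frac{(\gamma+\Phi)^2}{2\|\eta\|^2T}.
\end{equation}
\item[$(iii)$] If $x>G_0$, then
\[
\mathcal V(x)>\mathcal V^{sol}(x)=\frac1{1-\gamma}\Big((x-G_0)(A(0)+K)^{\frac1{\psi-1}}\Big)^{1-\gamma}.
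\]
The best solvent strategy is $c^{sol}(t,x)=\frac{b(t)}{A(t)+K}(x-G_t)$, $\pi^{sol}(t,x)=(x-G_t)\frac\eta R$. At every $t<T$ and $x>G_t$ we have $\widehat c>c^{sol}$, and $\widehat\pi$ is a strictly larger multiple of $\eta$ than $\pi^{sol}$.
\end{itemize}
\end{thm}

\begin{remark}
The assumption $\psi>1$ is essential. If $\psi<1<\gamma$, which includes the time-additive case, then $f\le0$. Taking $\xi=0$ shows that every strategy with $\Pp(X_T\le G)>0$ then has utility $-\infty$.
\end{remark}

\begin{remark}
The solvent formulas in $(iii)$ are the classical homothetic ones, applied to $x-G_t$. They differ from those of \cite[Thm.~3.5]{DKN}. The upper bound used there comes from a BSDE whose generator contains the controlled wealth, so that bound varies with the strategy. We use only the model of \cite{DKN}, and none of its results.
\end{remark}

The second main result is fully explicit.

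\begin{thm}\label{T2}
Fix $x>0$ and let $\tau:=T-t\downarrow0$. Then
\begin{equation}\label{dlim}
D(t,x)\to d(x):=\min\Big\{1,\ (\gamma+\Phi)\Big(1-\frac xG\Big)^+\Big\},
\end{equation}
and the optimal strategy has three regimes.
\begin{itemize}
\item[$(i)$] (Looting.) If $x<aG$, then $\tau\,\widehat c(t,x)\to x$ and $\widehat\pi(t,x)\to x\eta/R$.
\item[$(ii)$] (Gambling.) If $aG<x<G$, then
\begin{equation}\label{gamble}
\tau\,\widehat c(t,x)\to aG\,d(x)^p,\qquad
\tau\,\widehat\pi(t,x)\to\frac{2aG}{\psi-1}\big(d(x)-d(x)^p\big)\frac{\eta}{\|\eta\|^2}.
\end{equation}
\item[$(iii)$] (Repayment.) If $x>G$, then $\widehat c(t,x)\to\delta^\psi(x-G)$ and $\widehat\pi(t,x)\to(x-G)\eta/R$.
\end{itemize}
\end{thm}

\begin{remark}\label{Rco}
Since $\widehat\pi$ is a positive multiple of $\eta$, the optimal retention is positive whenever $\sigma\nu^{re}\kappa\zeta>\sqrt{\kappa\beta}\rho^S\mu$. Now let $\rho^S=0$. The solvent retention is $(x-G_t)\nu^{re}\zeta/(\beta R)$, which does not involve $\mu$ or $\sigma$. In the gambling regime, however,
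\[
\tau\,\widehat\pi^{re}(t,x)\to\frac{2aG}{\psi-1}\big(d(x)-d(x)^p\big)\,\frac{\nu^{re}\zeta/\beta}{\mu^2/\sigma^2+(\nu^{re}\zeta)^2\kappa/\beta}.
\]
Thus limited liability produces a dependence between uncorrelated markets of the kind discussed in \cite{DKN}. A more attractive stock makes the distressed insurer retain less.
\end{remark}

Both theorems are proved in Appendix~\ref{AD} from three lemmas. The first solves \eqref{fee}.

\begin{lemm}\label{Lver}
We have $u(t,z)=\min_{\mathcal L_t}I_{t,z}$, and $\widehat\ell$ is the only minimiser. For $t\le s<T$,
\begin{equation}\label{env}
\begin{aligned}
\widehat\ell_s^{\,q}\,m(s,\widehat z_s)&=\Et_s\Big[\int_s^Tb^{1-q}|\dot{\widehat\ell}|^q\dd s'+K^{1-q}\widehat\ell_T^{\,q}\Big],\\
e^{-\widehat z_s}u_z(s,\widehat z_s)&=\Q(\widehat\ell_T>0\mid\mathcal F_s).
\end{aligned}
\end{equation}
Furthermore,
\begin{equation}\label{lower}
u(t,z)\ge\Et\big[\min\{\mh(t),\ \ml(t)+F_T\}\big].
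\end{equation}
\end{lemm}

For the other two lemmas, write
\[
D^\Q:=1-e^{-z}u_z,\qquad v:=m/\mh(t),\qquad \varphi:=e^z/\mh(t).
\]
Near maturity, $v$ has a shock at $\varphi=1$. Lemma~\ref{Lout} treats the region outside the shock. Lemma~\ref{Lin} shows that $v$ satisfies the first-order equation of a travelling wave, up to a uniformly small error.

\begin{lemm}\label{Lout}
As $\tau\downarrow0$, $u/\mh-\min\{1,\varphi\}\to0$ uniformly in $z$. For each $\eps>0$ there is $C$ such that, for small $\tau$,
\begin{align*}
D^\Q+(m-\ml)+m_z&\le e^{-1/(C\tau)}\quad\text{if }\varphi\le e^{-\eps},\\
(1-D^\Q)+(\mh-m)+m_z&\le e^{-1/(C\tau)}\quad\text{if }\varphi\ge e^{\eps}.
\end{align*}
\end{lemm}

\begin{lemm}\label{Lin}
There is a constant $C$ such that, on $[0,T)\times\R$,
\[
-C\tau^{q-1}\le\frac{\varsigma^2A}{2b}\,v_z-(q-1)(v-v^p)\le C\tau^{1/2}.
\]
\end{lemm}
\begin{proof}[Proofs]See Appendix~\ref{AC}.\end{proof}

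\section{Numerical illustrations}\label{S4}

Table~\ref{tab} evaluates the limits of Theorem~\ref{T2} for the preference parameters $\gamma=5$ and $\psi=1.5$ of \cite{DKN}. We compare an ambiguity-neutral insurer with an ambiguity-averse one.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc|ccc}
\hline
&\multicolumn{3}{c|}{$\Phi=0$}&\multicolumn{3}{c}{$\Phi=2$}\\
$x/G$&$D$&$\tau\widehat c/G$&$\tau\widehat\pi^\intercal\eta/G$&$D$&$\tau\widehat c/G$&$\tau\widehat\pi^\intercal\eta/G$\\
\hline
0.85&0.75&0.501&0.395&1.00&0.850&0\\
0.90&0.50&0.259&0.563&0.70&0.487&0.451\\
0.95&0.25&0.084&0.464&0.35&0.163&0.550\\
\hline
\end{tabular}
\caption{Default probability, consumption and exposure in the limit $\tau\downarrow0$.}\label{tab}
\end{table}

Ambiguity aversion moves the looting boundary from $4/5$ to $6/7$. The gambling region therefore shrinks, in line with the finding of \cite{BCMZ} for terminal wealth. Here, however, gambling gives way to looting, and an underfunded insurer defaults \emph{more} often. By \eqref{tail}, the effect has the opposite sign at large wealth.

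For Remark~\ref{Rco}, take $\kappa=1.5$, $\zeta=\beta=1$ and $\nu^{re}=0.5$. Raising $\mu/\sigma$ from $0.16$ to $0.40$ lowers the limit of $\tau\widehat\pi^{re}$ by about one quarter throughout the gambling region.

\section{Conclusion}\label{S5}

When risk aversion and EIS both exceed one, an infinite bequest penalty does not enforce a terminal liability. An owner who substitutes readily over time can offset the lost bequest with earlier dividends, so the solvency constraint is costly at every level of capital. Without that constraint, the optimal strategy is unique, and near maturity it divides into looting, gambling and repayment, with explicit boundaries and rates. The analysis uses constant coefficients and unrestricted positions. It does not cover position limits, which would bind in the gambling region.

\appendix

\section{Proof of Proposition~\ref{Prep}}\label{AA}

\textit{Step 1} (Existence and uniqueness). Put $g_s:=\delta e^{-\delta s}c_s^{1-1/\psi}$. The Girsanov density of $\xi\in\Xi$ and $\sup_sH_s^{-1}$ have moments of all orders. Hence \eqref{budget} and H\"older's inequality give $\E^\xi\int_0^Tg_s\dd s<\infty$. For $Y:=(1-\gamma)V^{\xi,\eps}$, equation \eqref{utility} reads
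\[
Y_t=\E_t^\xi\Big[\Gamma-\int_t^T\Psi_s(Y_s)\dd s\Big],\qquad
\Psi_s(y):=|\theta|g_sy^{1+1/|\theta|}+\frac{\gamma-1}{2\Phi}\|\xi_s\|^2y,
\]
where $\Gamma:=(1-\gamma)h(c_T+\eps)$ is positive and bounded.

In $\Psi$, truncate $g$ and $\|\xi\|^2$ at $n$, and project $y$ onto $[0,\|\Gamma\|_\infty]$. The resulting equation is Lipschitz. Its solution has the form $\E^\xi_t[\Gamma e^{-\int_t^T\alpha_s\dd s}]$ with $\alpha\ge0$, so it lies in $(0,\|\Gamma\|_\infty]$. These solutions decrease in $n$, and their limit solves the original equation by dominated convergence. The limit has the same exponential form, with $\int_0^T\alpha_s\dd s<\infty$, so it is positive. Since $\Psi_s$ is non-decreasing, linearising the difference of two solutions gives uniqueness and monotonicity in $\eps$.

\textit{Step 2} (Removing the ambiguity). Let $\bar Y^\eps$ be the process of Step 1 for $\xi=0$, with $\gamma$ replaced by $R$. Its drift is $\vartheta g(\bar Y^\eps)^{1+1/\vartheta}$. Put $\widehat Y:=(\bar Y^\eps)^{(\gamma-1)/(R-1)}$, so that $\widehat Y_T=\Gamma$. We claim that $\sup_\xi Y_0=\widehat Y_0$. This is trivial if $\Phi=0$.

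For $\Phi>0$, let $Z$ be the volatility of $\widehat Y$, and set $\xi^*:=-\frac{\Phi}{\gamma-1}Z/\widehat Y$. It\^o's formula gives
\[
\dd\widehat Y=\Big(\Psi(\widehat Y)-\frac{\gamma-1}{2\Phi}\widehat Y\|\xi-\xi^*\|^2\Big)\dd t+Z^\intercal\dd B^\xi .
\]
Write $\Psi(\widehat Y)-\Psi(Y)=\alpha(\widehat Y-Y)$ with $\alpha\ge\frac{\gamma-1}{2\Phi}\|\xi\|^2$. Then $e^{-\int_0^\cdot\alpha}(\widehat Y-Y)$ is a bounded supermartingale under the distorted measure, and it vanishes at $T$. Thus $Y_0\le\widehat Y_0$.

Now take $\xi=\xi^*\one_{[0,T_n]}$, where $T_n:=T\wedge\inf\{t:\int_0^t\|\xi^*_s\|^2\dd s\ge n\}$. The same process is a martingale up to $T_n$. On $\{T_n<T\}$ its discount factor is at most $e^{-(\gamma-1)n/(2\Phi)}$. Therefore $\widehat Y_0-Y_0\le\|\Gamma\|_\infty e^{-(\gamma-1)n/(2\Phi)}$, which proves the claim.

The limit in $\eps$ is an infimum, so it commutes with the infimum over $\xi$. It remains to show that $\bar Y_0:=\lim_{\eps\downarrow0}\bar Y^\eps_0$ equals $\min_\ell J(c,\ell)$.

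\textit{Step 3} (The variational formula). Let $J^\eps$ be $J$ with $c_T+\eps$ in place of $c_T$. For $\ell\in\mathcal L_0$, Young's inequality bounds the drift of $\ell^{1+\vartheta}\bar Y^\eps$:
\[
\vartheta g\,\ell^{1+\vartheta}(\bar Y^\eps)^{1+1/\vartheta}-(1+\vartheta)\ell^\vartheta|\dot\ell|\bar Y^\eps\ \ge\ -g^{-\vartheta}|\dot\ell|^{1+\vartheta}.
\]
Equality holds for $\ell^\eps:=\exp(-\int_0^\cdot g(\bar Y^\eps)^{1/\vartheta}\dd s)$. The process is bounded and its drift is integrable. Hence $\bar Y_0^\eps=J^\eps(c,\ell^\eps)=\min_\ell J^\eps(c,\ell)$, and so $\bar Y_0\le\inf_\ell J(c,\ell)$.

For the converse we may assume $\bar Y_0<\infty$. For measurable $S\subset[0,T]\times\Omega$, H\"older's inequality gives
\[
\E\int_0^T\one_S|\dot\ell^\eps|\dd s\le\bar Y_0^{\frac1{1+\vartheta}}\Big(\E\int_0^T\one_S\,g\,\dd s\Big)^{\frac{\vartheta}{1+\vartheta}} .
\]
By the Dunford-Pettis theorem, $\dot\ell^\eps$ converges weakly in $L^1$, along a sequence $\eps\downarrow0$, to $\dot\ell$ for some $\ell\in\mathcal L_0$. Each $J^{\eps'}(c,\cdot)$ is convex in $\dot\ell$, and it is lower semicontinuous in $L^1$ by Fatou's lemma. It is therefore weakly lower semicontinuous. Since $J^{\eps'}\le J^\eps$ for $\eps\le\eps'$, we obtain $J^{\eps'}(c,\ell)\le\bar Y_0$. Letting $\eps'\downarrow0$ gives $J(c,\ell)\le\bar Y_0$. \qed

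\section{Proof of Proposition~\ref{Ppde}}\label{AB}

We use the classical existence theory, interior estimates and maximum principles for uniformly parabolic equations; see \cite{LSU}.

\textit{Step 1} (Bounded terminal data). Let $g_n(z):=K^{1-q}+n(1-\exp(-e^z/n))$. These functions increase to $K^{1-q}+e^z$, locally uniformly. The function $g_n-g_n'$ is smooth with bounded derivatives, and it increases in $z$ from $K^{1-q}$ to $K^{1-q}+n$.

Cut off the powers in \eqref{Burgers} smoothly outside $[\ml(0),K^{1-q}+n]$. The modified equation has a smooth solution $m_n$, bounded with bounded derivatives, such that $m_n(T,\cdot)=g_n-g_n'$. For every $k>0$, the function $(A+k)^{1-q}$ solves \eqref{Burgers}. Comparison with $k=K$ and $k=(K^{1-q}+n)^{1-p}$ gives
\[
\ml\le m_n\le\min\{\mh,\ K^{1-q}+n\},
\]
so the cut-off is inactive. Comparison with translates gives $\partial_zm_n\ge0$.

The only bounded solution of $w-w_z=0$ is zero. Hence
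\[
u_n(t,z):=\int_0^\infty e^{-y}m_n(t,z+y)\dd y,
\]
which satisfies $u_n-\partial_zu_n=m_n$, has $u_n(T,\cdot)=g_n$. It also solves the differential equation in \eqref{HJB}, because the residual is bounded and is annihilated by $1-\partial_z$. Clearly $\ml\le u_n\le\mh$ and $\partial_zu_n\ge0$.

The difference of two solutions with bounded $m$ solves a linear equation with bounded coefficients. The maximum principle, which allows exponential growth, therefore gives $u_n\le u_{n+1}\le\ml+e^z$.

\textit{Step 2} (The limit). Let $u:=\lim_nu_n$. The bounds $\ml\le m_n\le\mh$ do not depend on $n$. Interior estimates thus bound every derivative of $m_n$, and hence of $u_n$, on $[0,T']\times\R$, uniformly in $n$. It follows that $u$ is a smooth solution satisfying \eqref{class}, with $m_z\ge0$ and $u_z\ge0$. The terminal condition follows from $u_n\le u\le\ml+e^z$.

\textit{Step 3} (Strict inequalities). The function $m_z\ge0$ solves the linear equation obtained by differentiating \eqref{Burgers}. If it vanished at some $(t_0,z_0)$, the strong maximum principle would give $m_z=0$ on $[t_0,T)\times\R$. Then $u(t,\cdot)$, being bounded, would be constant for $t\ge t_0$. This contradicts the terminal condition, so $m_z>0$.

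Since $\partial_z(e^{-z}u_z)=-e^{-z}m_z$, the map $F\mapsto u(t,\log F)$ is strictly concave. It is non-decreasing, and it lies between $\ml$ and $\ml+F$. Its derivative $e^{-z}u_z$ therefore belongs to $(0,1)$.

Uniqueness follows from the identity $u=\min I_{t,z}$, whose proof below uses only \eqref{HJB} and \eqref{class}. \qed

\section{Proofs of Lemmas~\ref{Lver}, \ref{Lout} and \ref{Lin}}\label{AC}

\begin{proof}[Proof of Lemma~\ref{Lver}]
For $\ell\in\mathcal L_t$ and $t\le s<T$, H\"older's inequality gives, pathwise,
\begin{equation}\label{holder}
\int_s^Tb^{1-q}|\dot\ell|^q\dd s'\ge\mh(s)(\ell_s-\ell_T)^q,\qquad
\int_s^Tb^{1-q}|\dot\ell|^q\dd s'+K^{1-q}\ell_T^q\ge\ml(s)\ell_s^q .
\end{equation}
The first is an equality when $\ell$ is proportional to $A$ on $[s,T]$. The second is an equality when $\ell$ is proportional to $A+K$.

Let $\Theta_s:=\ell_s^qu(s,\log F_s-q\log\ell_s)$, with $\Theta_s:=0$ if $\ell_s=0$. While $\ell>0$, \eqref{HJB} shows that the $\widetilde\Pp$-drift of $\Theta+\int_t^\cdot b^{1-q}|\dot\ell|^q$ is
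\[
\Delta:=b^{1-q}|\dot\ell|^q-q\ell^{q-1}m|\dot\ell|+(q-1)b\,\ell^qm^p\ge0 .
\]
It vanishes exactly when $\dot\ell=-\ell\,b\,m(s,\log F_s-q\log\ell)^{p-1}$. This equation is locally Lipschitz in $\ell>0$, and its rate is bounded on each $[t,T']$. Its only solution is $\widehat\ell$, and $\widehat z=\log F-q\log\widehat\ell$.

Set $\Delta:=0$ once $\ell=0$. On $[t,T']$ both $u$ and $u_z$ are bounded. Stopping when $\ell$ reaches $1/n$ and letting $n\to\infty$, we obtain
\begin{equation}\label{ito}
\Et\Big[\int_t^sb^{1-q}|\dot\ell|^q\dd s'+\Theta_s\Big]=u(t,z)+\Et\int_t^s\Delta\,\dd s',\qquad s<T.
\end{equation}
In particular $I_{t,z}(\widehat\ell)<\infty$.

Suppose that $I_{t,z}(\ell)<\infty$, and let $s\uparrow T$. On $\{\ell_T>0\}$, the terminal condition gives $\Theta_s\to K^{1-q}\ell_T^q+F_T$. On $\{\ell_T=0\}$, \eqref{class} and \eqref{holder} give
\[
\Theta_s\le\ell_s^q\,\mh(s)\le\int_s^Tb^{1-q}|\dot\ell|^q\dd s'\to0 .
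\]
Also $0\le\Theta_s\le K^{1-q}+\sup_{s'}F_{s'}$, which is integrable. Hence \eqref{ito} yields
\[
I_{t,z}(\ell)=u(t,z)+\Et\int_t^T\Delta\,\dd s .
\]
This proves the first assertion.

Next keep $\widehat\ell$ fixed and vary the initial fee. For every $z'$,
\[
u(t,z')\le I_{t,z'}(\widehat\ell)=\Et\Big[\int_t^Tb^{1-q}|\dot{\widehat\ell}|^q\dd s+K^{1-q}\widehat\ell_T^{\,q}\Big]+e^{z'}\Q(\widehat\ell_T>0),
\]
with equality at $z'=z$. Here we used that $F_T/F_t$ is the density of $\Q$ with respect to $\widetilde\Pp$ for the increments of $B$ after $t$. Differentiating at $z'=z$ gives \eqref{env} for $s=t$. The general case follows by restarting \eqref{state} at $(s,\widehat z_s)$.

Finally, apply \eqref{holder} with $s=t$, using the first inequality on $\{\ell_T=0\}$ and the second on $\{\ell_T>0\}$. This gives \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lout}]
As $\tau\downarrow0$, the function $\ml$ stays bounded, while $\mh$ is of exact order $\tau^{1-q}$. By \eqref{class} and \eqref{lower},
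\[
\min\{1,\varphi\}\,\Et\big[\min\{1,F_T/F_t\}\big]\le u/\mh\le\min\{1,\varphi\}+\ml/\mh .
\]
This proves the uniform convergence.

Call a quantity negligible if it is at most $e^{-1/(C\tau)}$ for some $C$ and all small $\tau$, uniformly on the region considered. Multiplication by a power of $\tau$ preserves this property. Put
\begin{equation}\label{Lam}
\Lambda(t,F):=\ml(t)+F-u(t,\log F)\ge0 .
\end{equation}
This function is convex in $F$, tends to zero as $F\downarrow0$, and has derivative $D^\Q$. By \eqref{lower},
\begin{equation}\label{options}
\Lambda(t,e^z)\le\Et\big[(F_T-\mh(t)+\ml(t))^+\big],\qquad \mh(t)-u(t,z)\le\Et\big[(\mh(t)-\ml(t)-F_T)^+\big].
\end{equation}
The variable $\log F_T$ is Gaussian with variance $\varsigma^2\tau$. So the first bound is negligible for $\varphi\le e^{-\eps/4}$, and the second for $\varphi\ge e^{\eps/4}$.

For $\varphi\le e^{-\eps/2}$, convexity of $\Lambda$ gives
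\[
D^\Q\le\frac{\Lambda(t,\mh e^{-\eps/4})}{\mh\,(e^{-\eps/4}-e^{-\eps/2})},\qquad m-\ml=e^zD^\Q-\Lambda\le\mh\,D^\Q .
\]
For $\varphi\ge e^{\eps/2}$, concavity of $u$ in $e^z$ gives
\[
u_z(t,z)\le\frac{\mh-u(t,z-\eps/4)}{1-e^{-\eps/4}},\qquad \mh-m=\mh-u+u_z,\qquad 1-D^\Q\le u_z/\mh .
\]
All these quantities are negligible.

It remains to treat $m_z$. By \eqref{Burgers}, the function $(s,y)\mapsto m(t+\tau^2s,z+\tau y)/\mh(t)$ solves a uniformly parabolic equation on $[0,1]\times[-1,1]$. The function and the coefficients are bounded uniformly for small $\tau$, because $\tau\mh(t)^{p-1}=\tau/A(t)$ is bounded. Interior H\"older and Schauder estimates give $|m_{zz}|\le C\mh\tau^{-2}$. Hence, for $\iota>0$,
\[
m_z(t,z)\le\frac{m(t,z+\iota)-m(t,z)}{\iota}+C\iota\,\mh\tau^{-2}.
\]
If $|\log\varphi|\ge\eps$ and $\iota\le\eps/2$, the numerator is at most $e^{-1/(C'\tau)}$ for some $C'$. Taking $\iota=e^{-1/(2C'\tau)}$ shows that $m_z$ is negligible.
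\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lin}]
\textit{Step 1} (An identity). As in the scaling estimates of \cite{BC}, we combine the time derivative with the solution itself. By \eqref{HJB}, $u_t=\frac{\varsigma^2}2m_z+(q-1)bm^p$. Define
\[
\omega:=\frac Ab\,u_t-(q-1)m=\frac{\varsigma^2A}{2b}m_z-(q-1)(m-Am^p).
\]
Since $A\mh^{p-1}=1$, the expression in the lemma is $\omega/\mh$. Since $m_z\ge0$ and $0\le Am^p\le m$,
\begin{equation}\label{crude}
-(q-1)m\le\omega\le\frac{\varsigma^2A}{2b}m_z .
\end{equation}
Consider the linear operator
\[
\mathcal Gw:=w_t+\frac{\varsigma^2}2(w_{zz}-w_z)-qb\,m^{p-1}(w-w_z).
\]
Equation \eqref{Burgers} gives $\mathcal Gm=-bm^p$. Differentiating \eqref{HJB} in $t$ gives $\mathcal Gu_t=-\lambda(q-1)bm^p$. Moreover $b=b(T)+\lambda A$, so that $(A/b)'=-b(T)/b$. The terms in $m^p$ therefore cancel:
\[
\mathcal G\omega=-\lambda(q-1)Am^p-\frac{b(T)}b\,u_t+(q-1)bm^p=-\frac{\varsigma^2b(T)}{2b}\,m_z .
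\]
The $\widetilde\Pp$-drift of $\widehat\ell^{\,q}\omega(\cdot,\widehat z)$ is $\widehat\ell^{\,q}\mathcal G\omega$, and all derivatives are bounded before $T$. Hence, for $t<s<T$,
\begin{equation}\label{FK}
\omega(t,z)=\Et\big[\widehat\ell_s^{\,q}\omega(s,\widehat z_s)\big]+\Et\int_t^s\frac{\varsigma^2b(T)}{2b(s')}\,\widehat\ell_{s'}^{\,q}\,m_z(s',\widehat z_{s'})\dd s' .
\end{equation}

\textit{Step 2} (The lower bound). Drop the integral in \eqref{FK} and use \eqref{crude}. Letting $s\uparrow T$ in \eqref{env}, we get
\[
\omega(t,z)\ge-(q-1)\lim_{s\uparrow T}\Et\big[\widehat\ell_s^{\,q}m(s,\widehat z_s)\big]=-(q-1)K^{1-q}\,\Et[\widehat\ell_T^{\,q}]\ge-(q-1)K^{1-q}.
\]
Division by $\mh=A^{1-q}$ gives the lower bound.

\textit{Step 3} (The upper bound). We first show that
\begin{equation}\label{dens}
\Et[m_z(s,\widehat z_s)]\le\frac{\mh(s)}{\varsigma\sqrt{2\pi(s-t)}},\qquad t<s<T .
\end{equation}
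Under $\widetilde\Pp$, the process $\widehat z$ has noise $\varsigma w$, where $w$ is a scalar Brownian motion started at time $t$. Its drift $qbm^{p-1}-\varsigma^2/2$ is increasing in $z$.

For $\iota>0$, let $z^\iota$ be the solution driven by $w+\iota\frac{\cdot-t}{s-t}$. By comparison, $z^\iota\ge\widehat z$ on $[t,s]$. Monotonicity of the drift then gives $z_s^\iota\ge\widehat z_s+\varsigma\iota$. By the Cameron-Martin formula, the total variation distance between the laws of the two driving paths equals that between the normal laws $\mathcal N(0,s-t)$ and $\mathcal N(\iota,s-t)$. This distance is at most $\iota/\sqrt{2\pi(s-t)}$. As $m(s,\cdot)$ is increasing with values in $[0,\mh(s)]$,
\[
\Et\big[m(s,\widehat z_s+\varsigma\iota)-m(s,\widehat z_s)\big]\le\Et\big[m(s,z^\iota_s)-m(s,\widehat z_s)\big]\le\frac{\iota\,\mh(s)}{\sqrt{2\pi(s-t)}} .
\]
Dividing by $\varsigma\iota$ and letting $\iota\downarrow0$ proves \eqref{dens}.

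Now take $s=t+\tau/2$ in \eqref{FK}. On $[t,s]$ we have $\mh\le C\mh(t)$ and $A\le C\tau$. Then \eqref{crude}, \eqref{dens} and $\widehat\ell\le1$ give
\[
\omega(t,z)\le C\mh(t)\Big(\tau\cdot\tau^{-1/2}+\int_0^{\tau/2}y^{-1/2}\dd y\Big)\le C'\mh(t)\tau^{1/2}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{T1} and \ref{T2}}\label{AD}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textit{Step 1} (A bound for all strategies). For $\alpha,c\ge0$ and $w>0$,
\begin{equation}\label{young}
\frac{\alpha c^{1-R}}{R-1}+wc\ge\frac1a\,\alpha^{1/R}w^a .
\end{equation}
Equality holds only for $c=(\alpha/w)^{1/R}$, and then $\alpha c^{1-R}=wc=\alpha^{1/R}w^a$.

Define $y>0$ by $ay^{1/R}G_0=e^{z_0}$. Direct computation gives
\[
\frac{1+\vartheta}R=q,\qquad \frac\vartheta R=\psi(q-1),\qquad H_s^a=N_se^{-a(r+\|\eta\|^2/(2R))s},\qquad F_s=\frac{ay^{1/R}G_sH_s}{N_s}.
\]
Take $w=yH_s$, and let $\alpha$ be the coefficient of $c_s^{1-R}$ in $J(c,\ell)$. Then $\alpha^{1/R}w^a$ equals $y^aN_sb^{1-q}|\dot\ell_s|^q$ for $s<T$, and $y^aN_TK^{1-q}\ell_T^q$ for $s=T$. Also $yGH_T=y^aN_TF_T/a$.

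Let $(c,\pi)$ be admissible with finite utility, and let $\ell$ attain the minimum in \eqref{rep}. Since $J(c,\ell)<\infty$, we have $\ell_T=0$ on $\{c_T=0\}$. Hence
\begin{equation}\label{XT}
X_T\ge c_T+G\one_{\{\ell_T>0\}} .
\end{equation}
Combining \eqref{budget}, \eqref{young}, \eqref{XT} and Lemma~\ref{Lver}, we obtain
\begin{equation}\label{dual}
\frac{J(c,\ell)}{R-1}+yx\ \ge\ \frac{y^a}aI_{0,z_0}(\ell)\ \ge\ \frac{y^a}a\,u(0,z_0).
\end{equation}

\textit{Step 2} (Attainment and uniqueness). Take $\ell=\widehat\ell$, and choose the plan that gives equality in \eqref{young} and \eqref{XT}:
\[
\widehat c_s=\frac{aG_s}{F_s}b^{1-q}|\dot{\widehat\ell}_s|^q,\qquad
\widehat c_T=\frac{aG}{F_T}K^{1-q}\widehat\ell_T^{\,q},\qquad
\widehat X_T=\widehat c_T+G\one_{\{\widehat\ell_T>0\}} .
\]
Note that $\widehat c_T=(\widehat X_T-G)^+$. By \eqref{env} and $e^{\widehat z}=F/\widehat\ell^{\,q}$, the price of this plan at time $t<T$ is
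\[
\frac1{H_t}\E_t\Big[\int_t^TH_s\widehat c_s\dd s+H_T\widehat X_T\Big]
=\frac{aG_t}{F_t}\widehat\ell_t^{\,q}m(t,\widehat z_t)+G_te^{-\widehat z_t}u_z(t,\widehat z_t)=G_t\chi(t,\widehat z_t).
\]
At $t=0$ this equals $x$. So the plan is financed by an admissible strategy with wealth $G_t\chi(t,\widehat z_t)$. It\^o's formula, \eqref{chi} and \eqref{state} identify its controls with \eqref{feedback}.

Equality holds in \eqref{dual} for $(\widehat c,\widehat\ell)$. Thus the strategy is optimal, and
\[
\min_\ell J(\widehat c,\ell)=J(\widehat c,\widehat\ell)=y^am(0,z_0).
\]
Since $y^a=(e^{z_0}/(aG_0))^{R-1}$, formula \eqref{rep} gives the stated value.

Any other optimal strategy also gives equality in \eqref{dual}. Lemma~\ref{Lver} then forces $\ell=\widehat\ell$. Equality in \eqref{young}, \eqref{XT} and \eqref{budget} determines $c$, $X_T$ and $\pi$. This proves $(i)$.

\textit{Step 3} (The default event). By construction, $\widehat X_T=0$ on $\{\widehat\ell_T=0\}$, and $\widehat X_T>G$ elsewhere. The Markov property shows that the conditional default probability is $D(t,\widehat X_t)$. By \eqref{env} and Proposition~\ref{Ppde}, its analogue under $\Q$ is $D^\Q\in(0,1)$, which is strictly increasing in $z$.

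The solutions of \eqref{state} are ordered by their starting points, and $m_z>0$. Hence the events $\{\widehat\ell_T=0\}$ increase with $z$. Since $\Pp$ and $\Q$ are equivalent, $D(t,\cdot)$ is strictly decreasing with values in $(0,1)$.

\textit{Step 4} (Large wealth). We have $x/G_0=ae^{-z_0}m+e^{-z_0}u_z$, with $\ml(0)\le m\le\mh(0)$ and $0<e^{-z_0}u_z<1$. Therefore $z_0=-\log x+O(1)$ as $x\to\infty$. With $\Lambda$ as in \eqref{Lam}, convexity gives
\[
e^{-z_0}\Lambda(0,e^{z_0})\le D^\Q(0,z_0)\le e^{-z_0}\Lambda(0,2e^{z_0}).
\]
An upper bound for $\Lambda$ is given by \eqref{options}. For a lower bound, fix $s\in(0,T)$ and use $\ell=(A+K)/(A(0)+K)$ on $[0,s]$. After $s$, continue proportionally to $A$ or to $A+K$, whichever has the smaller conditional cost. The equality cases of \eqref{holder} yield
\[
\Lambda(0,e^{z_0})\ge\Et\Big[\big(F_s-\ell_s^q(\mh(s)-\ml(s))\big)^+\Big].
\]
For fixed $k,s>0$, the Gaussian tail gives $\log\Et[(F_s-k)^+]\sim-z_0^2/(2\varsigma^2s)$ as $z_0\to-\infty$. Since $s<T$ is arbitrary,
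\[
\log D^\Q(0,z_0)\sim-\frac{z_0^2}{2\varsigma^2T}.
\]
The densities $\dd\Pp/\dd\Q$ and $\dd\Q/\dd\Pp$ have moments of all orders. For each $\eps\in(0,1)$, H\"older's inequality thus gives $D\le C_\eps(D^\Q)^{1-\eps}$ and $D^\Q\le C_\eps D^{1-\eps}$. This proves \eqref{tail} and completes $(ii)$.

\textit{Step 5} (Solvent strategies). For solvent strategies, $X_T=c_T+G$. Steps 1 and 2 then apply with the indicator replaced by $1$. By \eqref{holder}, the corresponding version of \eqref{fee} has value $\ml+e^z$, and its minimiser is proportional to $A+K$. So $m$ is replaced by $\ml$, and $\chi$ by $1+a\ml e^{-z}$. This gives the formulas in $(iii)$.

The solvent optimum is attained, whereas the unique optimum of Problem~\ref{Pb} is not solvent. Hence $\mathcal V>\mathcal V^{sol}$. Finally, at $z=z(t,x)$,
\[
aG_te^{-z}m=x-G_te^{-z}u_z>x-G_t,\qquad m^{p-1}\ge\frac1{A+K},\qquad m_z>0 .
\]
Inserting these inequalities into \eqref{feedback} gives the comparison of the controls.
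\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
In terms of $v$ and $\varphi$, formulas \eqref{chi} and \eqref{feedback} read
\begin{gather}
\chi=\frac{av}\varphi+1-D^\Q=\frac1\varphi\Big(\frac u\mh-\frac vR\Big),\qquad 1-D^\Q=\frac1\varphi\Big(\frac u\mh-v\Big),\label{sc1}\\
\widehat c=aG_t\,\frac bA\,\frac{v^p}\varphi,\qquad \widehat\pi=\frac{G_t}\varphi\Big(av+\frac{v_z}R\Big)\frac\eta R .\label{sc2}
\end{gather}
Note that $\tau b/A\to1$ and $G_t\to G$. By Lemma~\ref{Lout}, at a fixed value of $\varphi$ we have $\chi\to1$ if $\varphi<1$, and $\chi\to a/\varphi$ if $\varphi>1$.

From now on, evaluate all quantities at $z=z(t,x)$. Since $\chi$ is decreasing in $z$, these limits imply
\[
\varphi\to aG/x\ \text{ if }x<aG,\qquad \varphi\to1\ \text{ if }aG<x<G,\qquad \varphi\to0\ \text{ if }x>G .
\]

If $x<aG$, Lemma~\ref{Lout} gives $v\to1$, $v_z\to0$ and $D^\Q\to1$. Then \eqref{sc2} yields $(i)$.

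If $aG<x<G$, then $u/\mh\to1$. The first identity in \eqref{sc1} gives $v\to R(1-x/G)=d(x)$, and the second gives $D^\Q\to d(x)$. By Lemma~\ref{Lin},
\[
\tau v_z\to\frac{2(q-1)}{\varsigma^2}\big(d(x)-d(x)^p\big)=\frac{2aR^2}{(\psi-1)\|\eta\|^2}\big(d(x)-d(x)^p\big).
\]
Inserting these limits into \eqref{sc2} yields \eqref{gamble}.

If $x>G$, Lemma~\ref{Lout} gives $D^\Q\to0$, $m\to K^{1-q}$ and $m_z\to0$. Thus
\[
aG_te^{-z}m=x-G_t(1-D^\Q)\to x-G,
\]
and in particular $e^{-z}$ stays bounded. Since $bm^{p-1}\to b(T)/K=\delta^\psi$, formula \eqref{feedback} yields $(iii)$.

Finally, the laws of the increments of $B$ on $[t,T]$ under $\Pp$ and $\Q$ are within $\|\eta\|\sqrt\tau$ in total variation. Hence $D-D^\Q\to0$, which proves \eqref{dlim} for $x\notin\{aG,G\}$. The two remaining points follow because $D(t,\cdot)$ is monotone and $d$ is continuous.
\end{proof}

\end{document}
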